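# Data-Copying Without Smoothness: How Much Data Must Be Held Out?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharjee, Dasgupta and Chaudhuri (2023) defined the data-copy rate of a generative model, and showed that it cannot be estimated from the training set without a smoothness assumption. We show that a vanishing fraction of held-out data removes the need for any assumption on the data distribution. For $n$ training points in fixed dimension, copying threshold $\lambda$ and tolerance $\epsilon$, the optimal number of held-out points is $n^{1-\tilde\Theta(\epsilon^3/\lambda)}$. Finding the copied regions takes $\Theta(\lambda n/\epsilon^3)$ points, so measuring copying is polynomially cheaper than locating it. We also determine the effect of dimension: a sublinear held-out sample suffices in $\mathbb R^d$ exactly when the strict kissing number of $\mathbb R^d$ is $o(n)$. The linear upper bound holds for every notion of similarity, including those that capture transformed copies.

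## 1 Introduction

How often does a generative model output a near-copy of a training example? Bhattacharjee, Dasgupta and Chaudhuri (2023), hereafter BDC, made this question precise. An output is a copy if it falls in a small ball around a training point to which the model $q$ gives at least $\lambda$ times as much mass as the data distribution $p$. The probability of such an output is the *data-copy rate*.

The relevant balls can have $p$-mass far below $1/n$, which makes this rate hard to estimate. BDC extrapolate their masses from larger balls, assuming that $p$ obeys a power law at small scales. Their guarantee takes effect once $n$ exceeds a threshold that depends on the unknown smoothness of $p$, and they prove that some such dependence is unavoidable. They also suggest that the rate might be estimable without finding the copied regions, and they ask for a framework that handles transformed copies.

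We address all three issues by giving the detector $m$ data points that the model has not seen. Counting these points in each ball works for every $p$ once $m$ is of order $\lambda n/\epsilon^3$, and this is optimal for locating the copied regions. However, it requires a test set much larger than the training set.

Our main result is that the rate itself is much cheaper. Let $\kappa_d=2^{\Theta(d)}$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise angles greater than $60^\circ$. Up to factors independent of $n$ and $d$, the optimal held-out sample size is
$$
n\,\Big(2+\frac n{\kappa_d}\Big)^{-\tilde\Theta(\epsilon^3/\lambda)},
$$
where $\tilde\Theta$ hides powers of $\ln(\lambda/\epsilon^3)$. In low dimension, this sample is so small that almost every ball of mass $1/n$ receives no held-out point.

The saving comes from reusing the training set. Although $q$ may depend on it adversarially, the training set still shows that most balls of interest have mass $O(1/n)$. On that range, the event that a point is copied can be approximated by a polynomial in the masses whose degree does not grow with $n$. Rare coincidences in the held-out sample then suffice to estimate the average of these polynomials.

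### 1.1 Related Work

Meehan, Chaudhuri and Dasgupta (2020) introduced data-copying, with a global test that uses a held-out sample. Majhi and Bagchi (2026) use held-out data to construct exact tests for memorization. Neither work estimates the local rate of BDC. Bi et al. (2026) study a complementary question, the bias a generator must accept in order not to copy.

Estimating a property of a distribution with fewer samples than learning requires is a well-developed subject (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2019). We take from it the pairing of polynomial approximation with moment matching. Closest in spirit is Eden et al. (2021), who estimate support size from polynomially sublinear samples, given a predictor of each element's probability. Our training set plays a similar role, but it is not independent of the model. Our target is also not a sum over symbols, since it involves overlapping balls at all radii.

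Several tools are adapted from elsewhere. Proposition 4.2 is a form of Stone's (1977) lemma; see also Miller et al. (1997). Our polynomials use the square-root degree of OR (Nisan and Szegedy, 1994), and Lemma A.2 was suggested by multidimensional amplitude estimation (van Apeldoorn, 2021). Complex multipliers with vanishing higher moments appear in Ortega-Cerdà, Ounaïes and Seip (2009). Our lower bound combines weights in the style of Špalek (2008) with BDC's device of a generator that selects training points according to hidden labels.

## 2 Data-Copying with a Held-Out Sample

Let $S=(x_1,\dots,x_n)\sim p^n$ be a training sample in a space $\mathcal X$. Let $q\sim A(S)$, where $A$ is an arbitrary randomized generative algorithm. As in BDC, $A$ is unknown to the detector and may be tailored to $p$.

Let $\rho:\mathcal X^2\to[0,\infty)$ be a measurable dissimilarity, and write $B(x,r)=\{z:\rho(x,z)\le r\}$. Unless stated otherwise, a *ball* is centered at a training point. Fix $\lambda>1$, $0<\gamma<1$ and $0<\epsilon\le\frac12$, and put
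$$
\tau(B)=\min\{\gamma,\ q(B)/\lambda\},\qquad \Lambda=\lambda/\epsilon^3,\qquad \ell=\ln\Lambda .
$$
The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants.

**Definition 2.1** (BDC, for Euclidean $\rho$). The **data-copy rate** $cr_q$ is the $q$-mass of the union of all balls with $p(B)\le\tau(B)$. Let $R^\pm$ be the union of all balls with $p(B)\le(1+\epsilon)^{\pm1}\tau(B)$. The **approximate rates** are $cr_q^{\pm\epsilon}=q(R^\pm)$.

**Definition 2.2.** A detector receives $S$, a sampling oracle for $q$, and a sample $Y\sim p^m$ independent of $(S,q)$.

- It **estimates** copying if it returns a number in $[cr_q^{-\epsilon}-\epsilon,\ cr_q^{\epsilon}+\epsilon]$.
- It **locates** copying if it returns a set $R$ with $q(R^-\setminus R)+q(R\setminus R^+)\le\epsilon$.

Let $m_{\rm est}$ and $m_{\rm loc}$ be the least $m$ for which some detector does so with probability at least $2/3$, for every $p$ and every $A$.

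The estimation criterion is exactly that of BDC, whose setting is $m=0$. Since oracle calls use no real data, we can treat $q$ as known.

**Lemma 2.3.** Suppose that a procedure, when given a finitely supported $q$ explicitly, estimates copying (or locates it by a union of balls) at tolerance $\epsilon/2$ with probability $0.9$. Then a detector does the same at tolerance $\epsilon$ with probability $2/3$, using the same $m$ and $\mathrm{poly}(n/\epsilon)$ oracle calls.

Our algorithms are described for such explicit $q$. They only consider radii $\rho(x_i,z)$ with $z\in\operatorname{supp}q$. This loses nothing, because shrinking a ball to its farthest $q$-atom preserves $q(B)$ and cannot increase $p(B)$.

### 2.1 Examples of transformed copying

**A color filter.** Let $\phi$ convert images to grayscale, and let $q$ be uniform on $\phi(x_1),\dots,\phi(x_n)$. BDC observe that Euclidean balls miss this copier. Take instead $\rho(x,z)=\|\phi(x)-\phi(z)\|$. If $\phi(x)$ has no atoms under $p$, the balls of radius zero show that $cr_q=1$.

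**Several views.** Given maps $\phi_1,\dots,\phi_T:\mathcal X\to\mathbb R^d$, such as crops or embeddings, a match in any one view is captured by
$$
\rho(x,z)=\min_{a\le T}\|\phi_a(x)-\phi_a(z)\|.\tag{1}
$$

## 3 Locating Copied Regions

Balls with a common center are nested, so their empirical masses can be controlled without reference to the geometry.

**Lemma 3.1.** Fix a center $x$ and draw $N$ independent points from $p$. For a ball $B$ about $x$, let $\hat u(B)$ count the points in $B$, and let $u(B)=Np(B)$. There are nonnegative functions $\xi,\xi'$ of these points such that:

(a) $\Pr[\xi>s]\le8e^{-\epsilon^2s/768}$, and for all $B$ and all $\theta\ge\xi$,
$$
u(B)\le\theta/(1+\epsilon)\ \Longrightarrow\ \hat u(B)\le\theta\ \Longrightarrow\ u(B)\le(1+\epsilon)\theta .
$$

(b) $\Pr[\xi'>s]\le8e^{-s/192}$, and $u(B)\le2\hat u(B)+\xi'$ for all $B$.

**Theorem 3.2.** For every dissimilarity, even one chosen using $S$ and $q$,
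$$
m_{\rm est},\ m_{\rm loc}\ \le\ C\Big(\Lambda n+\frac{\ln 2n}{\epsilon^2\gamma}\Big).
$$

The detector takes the union of all balls that contain at most $m\tau(B)$ held-out points.

## 4 Hubs

To use fewer points, we must average errors across many training examples. This fails if one location lies in the small balls of most of them, because the answer may then depend on the mass of that location alone. Such locations are known as hubs (Radovanović et al., 2010).

**Definition 4.1.** Given points $w_1,\dots,w_M$ and an integer $k\ge1$, draw an arrow $a\to b$, for $a\ne b$, if $B(w_a,\rho(w_a,w_b))$ contains $w_j$ for at most $k$ indices $j\ne a$. We say $\rho$ has **hub constant** $\kappa\ge1$ if every in-degree in every such graph is at most $\kappa k$.

**Proposition 4.2.** Euclidean distance on $\mathbb R^d$ has hub constant $\kappa_d$. The dissimilarity (1) has hub constant $T\kappa_d$.

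The hub constant is a property of $\rho$ and places no restriction on $p$.

## 5 A Sublinear Data-Copy Estimator

In this section $\rho$ is fixed before $S$ is drawn and has hub constant $\kappa$. Put
$$
G=2+n/\kappa,\qquad N=n-1,\qquad \Theta=\lceil C_0\ell/\epsilon^2\rceil,\qquad U=C_1\Lambda\ell^{11},
$$
where $C_0$ is a large constant and $C_1$ is large in terms of $C_0$. We assume $\ln G\ge U$ and $N\gamma\ge\Theta$.

For a ball $B$ about $x_i$, let $\hat u(B)$ count the *other training points* in $B$. Let $u(B)=Np(B)$ and $\theta(B)=N\tau(B)$. We call $B$

- **accepted** if $\theta(B)\ge\Theta$ and $\hat u(B)\le\theta(B)$;
- a **candidate** if $\theta(B)<\Theta$, $\hat u(B)\le\Theta$ and $q(B)\ge\epsilon/(10n)$.

Candidates are the balls that the training set leaves undecided. Let $B_i$ be the largest candidate about $x_i$, or the empty set if there is none. For a complex measure $\nu$, write
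$$
\|\nu\|_z=\max_{i:\,z\in B_i}|\nu|(B_i),
$$
with an empty maximum equal to zero.

Let $\theta_0=\epsilon N/(10\lambda n)$, and let $H=O(\ell)$ be the least integer with $2^H\theta_0\ge\Theta$. Each candidate has a *scale* $h\in\{0,\dots,H-1\}$, defined by $2^h\theta_0\le\theta(B)<2^{h+1}\theta_0$. Let $K_h(z)$ count the indices $i$ for which some candidate of scale $h$ about $x_i$ contains $z$. We call $z$ **crowded** if $K_h(z)>2^{h+1}H$ for some $h$.

**Proposition 5.1.** For each uncrowded $z$ there is a real polynomial $P_z(\nu)$, in the masses $\nu(B)$ of the candidates containing $z$, of degree $O(\ell^{11/2}\sqrt{\Lambda U})$, with the following properties. If $\nu\ge0$ and $\|\nu\|_z\le U$, then $P_z(\nu)\in[0,1]$, and

1. $P_z(\nu)\ge1-\epsilon/10$ if some candidate $B\ni z$ has $\nu(B)\le\theta(B)/(1+\epsilon)$;
2. $P_z(\nu)\le\epsilon/10$ if every candidate $B\ni z$ has $\nu(B)\ge(1+\epsilon)\theta(B)$.

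The degree bound rests on a cancellation. At scale $h$, a point may lie in balls around roughly $2^h$ centers, and taking their OR multiplies the degree by $2^{h/2}$. But their thresholds are $2^h$ times larger, which divides the degree by $2^{h/2}$.

We want to evaluate $P_z$ at the unknown measure $Np$. Random complex weights let us do this without bias.

**Lemma 5.2.** Draw $M\sim\mathrm{Poisson}(m')$ independent points $y_j$ from $p$. Let $\zeta_j=2e^{\mathrm i\varphi_j}$, where the $\varphi_j$ are independent with density $(1+\cos\varphi)/2\pi$ on $[-\pi,\pi]$. Put
$$
\hat\nu=\frac N{m'}\sum_{j\le M}\zeta_j\delta_{y_j}.
$$
Then $\mathbb E P(\hat\nu)=P(Np)$ for every polynomial $P$ in the masses of finitely many sets.

> **Algorithm 1:** $HeldOutEstimate(S,q,Y)$
>
> 1. Let $R$ be the union of the accepted balls.
> 2. Let $W$ be the set of uncrowded points of $\operatorname{supp}q$ outside $R$.
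> 3. Set $m'=4NG^{-8/U}$ and draw $M\sim\mathrm{Poisson}(m')$. If $M>|Y|$, return $0$.
> 4. Form $\hat\nu$ from the first $M$ points of $Y$.
> 5. Return $q(R)+\operatorname{Re}\sum_{z\in W}q(z)P_z(\hat\nu)$.

### 5.1 Performance of Algorithm 1

**Theorem 5.3.** There is an absolute constant $C$ such that the following holds with $L=C\Lambda\ln^{11}\Lambda$. If $\rho$ has hub constant $\kappa$, $\ln(2+n/\kappa)\ge L$, and $\gamma\ge C\ln n/(\epsilon^2n)$, then
$$
m_{\rm est}\le\Big\lceil400\,n\,(2+n/\kappa)^{-1/L}\Big\rceil .
$$

An individual value $P_z(\hat\nu)$ can lie far outside $[0,1]$ and says little about whether $z$ is copied. Only the average is accurate.

## 6 How Much Held-Out Data Is Necessary?

**Theorem 6.1.** There are absolute constants $c,C,\epsilon_0>0$ such that the following holds. Let $\lambda\ge2$, $\epsilon\le\epsilon_0$, $n\ge n_0(\lambda,\epsilon)$ and $\gamma\ge1/n$. Then in Euclidean $\mathbb R^d$, for every $d\ge1$,
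$$
m_{\rm est}\ge c\,n\,(2+n/\kappa_d)^{-C/\Lambda},\qquad m_{\rm loc}\ge c\Lambda n .
$$
Both bounds hold even if the detector knows $q$ exactly.

Together with the upper bounds, this gives our main result.

**Corollary 6.2.** Fix $\lambda\ge2$, $0<\gamma<1$ and $\epsilon\le\epsilon_0$. For all sufficiently large $n$ and all $d$, with $G=2+n/\kappa_d$, Euclidean data-copying satisfies
$$
c\,n\,G^{-C/\Lambda}\ \le\ m_{\rm est}\ \le\ C\Lambda\,n\,G^{-c/(\Lambda\ln^{11}\Lambda)},\qquad c\Lambda n\le m_{\rm loc}\le C\Lambda n .
$$
In particular, $m_{\rm est}=n^{1-\tilde\Theta(\epsilon^3/\lambda)}$ for $d\le c\ln n$. If $d$ varies with $n$, then $m_{\rm est}=o(n)$ if and only if $\kappa_d=o(n)$.

The upper bound on $m_{\rm est}$ is Theorem 5.3 when $\ln G\ge L$. Otherwise $G^{-1/L}\ge1/e$, and it follows from Theorem 3.2.

## 7 Conclusion

In dimension up to a constant times $\ln n$, a polynomially small fraction of held-out data makes the data-copy rate estimable for every distribution and every generator. Locating the copies takes a linear amount, as does estimating their rate in high dimension.

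Two limitations remain. The exponent is determined only up to powers of $\ln\Lambda$. Also, the saving in Theorem 5.3 appears only at very large $n$, so the counting rule of Theorem 3.2 is the practical one of our two detectors. Theorem 6.1 shows that, in the worst case, the exponent of the saving must be small when $\Lambda$ is large.

## Appendix A: Proofs

We repeatedly use the following consequence of nesting: a union of balls with a common center, each of $q$-mass at most $t$, has $q$-mass at most $t$.

### A.1 Proof of Lemma 2.3

Condition on $S,q,\rho$. Differences of two unions of balls have at most $(M+1)^{2n}$ traces on $M$ points. Let $\tilde q$ be the empirical distribution of $\mathrm{poly}(n/\epsilon)$ draws from $q$. By the Vapnik–Chervonenkis inequality, with probability $0.99$, $\tilde q$ and $q$ differ by at most $\eta=\epsilon^2/(100n)$ on all these sets.

Run the procedure on $\tilde q$, which is itself the output of a generative algorithm. Let $\tilde R^\pm$ be its regions at tolerance $\epsilon/2$.

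Let $Z$ be the union of the balls with $q(B)<\epsilon/(10n)$, so that $q(Z)\le\epsilon/10$. All other balls satisfy $|\tilde q(B)/q(B)-1|\le\epsilon/10$. Hence
$$
R^-\subseteq\tilde R^-\cup Z,\qquad \tilde R^+\subseteq R^+\cup Z .
$$
For either task, the error is therefore at most $\epsilon/2+2q(Z)+2\eta\le\epsilon$. ∎

### A.2 Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* For $0<a\le\frac12$, let $\Delta(a)=\sup_B\big(|\hat u(B)-u(B)|-a\,u(B)\big)_+$. We claim that
$$
\Pr[\Delta(a)>s]\le8e^{-as/48}.\tag{2}
$$
By the quantile transform, we may write $\hat u(B)=F(u(B))$, where $F(u)$ counts how many of $N$ uniform points on $[0,N]$ lie in $[0,u]$.

Fix $b>0$ and put $b'=\min(b,N)$. By Bernstein's inequality, $|F(b')-b'|\le ab/4$ except with probability $2e^{-a^2b/48}$. Condition on such a value $F(b')=k\le2b$. The DKW inequality (Massart, 1990) gives $\sup_{u\le b'}|F(u)-ku/b'|\le ab/4$, except with probability $2e^{-a^2b/16}$. So
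$$
\Pr\Big[\sup_{u\le b'}|F(u)-u|>ab/2\Big]\le4e^{-a^2b/48}.
$$
Apply this with $b=2^js/a$ for every $j\ge0$. If none of these events occurs, then $|F(u)-u|\le au+s$ for all $u$. With $y=e^{-as/48}$, their total probability is at most $4\sum_jy^{2^j}$, which is at most $8y$ when $y\le\frac12$. For larger $y$, (2) is trivial.

Now take $\xi=4\Delta(\epsilon/4)/\epsilon$ and $\xi'=2\Delta(1/2)$. The tail bounds and (b) are immediate. If $\theta\ge\xi$, then $|\hat u(B)-u(B)|\le\frac\epsilon4(u(B)+\theta)$, which gives both implications in (a). ∎

*Proof of Theorem 3.2.* Condition on $S,q,\rho$, and apply Lemma 3.1 to $Y$ at each center $x_i$ to obtain $\xi_i$. For $m$ as in the theorem, $\max_i\xi_i\le m\gamma$ with probability $0.99$.

Let $R$ be the union of the balls containing at most $m\tau(B)$ points of $Y$. Every point of $(R^-\setminus R)\cup(R\setminus R^+)$ lies in a ball about some $x_i$ with $m\tau(B)<\xi_i$. On the event above, such a ball has $q(B)<\lambda\xi_i/m$. The loss is thus at most $\sum_i\lambda\xi_i/m$, whose mean is $O(\lambda n/(\epsilon^2m))\le\epsilon/100$.

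By Markov's inequality, with probability $0.98$ the set $R$ locates copying, and then $q(R)$ estimates it. Lemma 2.3 completes the proof. ∎

### A.3 Proof of Proposition 4.2

Fix $b$ and translate so that $w_b=0$. Order the in-neighbors of $b$ by increasing norm. Join two of them if either point is zero, or if their angle is at most $60^\circ$.

If $a'$ precedes $a$ and is joined to it, then $\|w_a-w_{a'}\|\le\|w_a\|$. So $w_{a'}$ lies in the ball defining $a\to b$. That ball also contains $w_b$, so $a$ is joined to at most $k-1$ predecessors. Greedy coloring splits the in-neighbors into $k$ independent sets, each of size at most $\kappa_d$.

For (1), suppose $a\to b$, and let $\phi_j$ attain the minimum in $\rho(w_a,w_b)$. The $\phi_j$-ball of the same radius about $w_a$ is contained in the $\rho$-ball. So $a\to b$ is also an arrow of the Euclidean graph on the points $\phi_j(w_1),\dots,\phi_j(w_M)$. Summing over $j$ gives the claim. ∎

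### A.4 Proof of Proposition 5.1

We need two approximation lemmas. The first compresses a long interval while keeping its resolution near zero.

**Lemma A.1.** For $0<b\le V$ there is a nondecreasing polynomial $\psi_{b,V}:[0,V]\to[0,1]$, of degree at most $2\sqrt{V/b}$, with $\psi(0)=0$, $\psi'\le1/(8b)$ on $[0,V]$, and $\psi'\ge1/(50b)$ on $[0,b]$.

*Proof.* Let $k=\lfloor\sqrt{V/b}\rfloor$, and write $u=V\sin^2\varphi$ with $0\le\varphi\le\pi/2$. Then
$$
g(u)=\Big(\frac{\sin k\varphi}{k\sin\varphi}\Big)^2
$$
is a polynomial in $u$ of degree $k-1$, and $0\le g(u)\le\min(1,4b/u)$. For $u\le b$ we have $k\varphi\le\frac\pi2k\sin\varphi\le\frac\pi2$, so $g(u)\ge4/\pi^2$. Since $\int_0^Vg^2\le8b$, the polynomial $\psi(u)=\frac1{8b}\int_0^ug^2$ has the stated properties. ∎

The second tests all the balls in a nested family at once.

**Lemma A.2.** Let $a_1,\dots,a_J\in\mathbb R$ and $0<\alpha,\eta<\frac12$. There is a real polynomial $Q$ of degree $O\big((J+1/\alpha)\ln^3\frac J{\alpha\eta}\big)$ such that, whenever $0\le s_1\le\dots\le s_J\le1$:

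- $Q(s)\in[0,1]$;
- $Q(s)\ge1-\eta$ if $s_j\le a_j$ for some $j$;
- $Q(s)\le\eta$ if $s_j\ge a_j+\alpha$ for all $j$.

*Proof.* There are at most $2J$ dyadic intervals $I\subseteq\{1,\dots,J\}$, in $b=1+\lfloor\log_2J\rfloor$ levels. Put $s_0=0$ and $v_I=s_{\max I}-s_{\min I-1}\in[0,1]$. Then $\sum_Iv_I\le b$. Also $s_j=\sum_{I\in\mathcal D_j}v_I$ for a set $\mathcal D_j$ of at most $b$ intervals.

Let $\Phi$ be $2\pi$-periodic in each coordinate. When all coordinates lie in $(-\pi,\pi]$, let it be the indicator that $\sum_{I\in\mathcal D_j}v_I\le a_j+\alpha/2$ for some $j$.

We first smooth $\Phi$. Set $\delta=\alpha/(3b)$, $k=\lceil2\pi/\delta\rceil$, $r=\lceil\log_2(8Jk/\eta)\rceil$, and
$$
f(x)=\Big(\frac1k\sum_{j=0}^{k-1}e^{\mathrm ijx}\Big)^r.
$$
The function $f$ has at most $rk$ Fourier coefficients, and they sum to one. So the mean of $|f|^2$ is at least $1/(rk)$. For $\delta\le|x|\le\pi$ we have $|f(x)|^2\le4^{-r}$.

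Let the $X_I$ be independent, with density proportional to $|f|^2$ on $[-\pi,\pi]$. Then all $|X_I|<\delta$, except with probability $2Jrk4^{-r}\le\eta/4$. On that event each prefix sum moves by at most $\alpha/3$. Hence $F(v)=\mathbb E\Phi(v+X)$ has the three required properties, with $\eta/4$ in place of $\eta$.

Next we convert $F$ to a polynomial. We have $F(v)=\sum_\omega c_\omega e^{\mathrm i\omega\cdot v}$, a sum over integer vectors with $\|\omega\|_\infty\le rk$, where $|c_\omega|\le1$. There are at most $(2rk+1)^{2J}$ terms, and $|\omega\cdot v|\le rkb$. Replace each exponential by its Taylor polynomial of degree $E-1$, where
$$
E=\big\lceil2e\,rkb+2J\log_2(2rk+1)+\log_2(4/\eta)\big\rceil .
$$
Each remainder is at most $(e\,rkb/E)^E\le2^{-E}$. So the real part $\tilde F$ of the result is within $\eta/4$ of $F$. Take $Q=(\tilde F+\eta/4)/(1+\eta/2)$. ∎

*Proof of Proposition 5.1.* Put $K=2^{H+1}H=\Lambda^{O(1)}$, so that $\sum_hK_h(z)\le K$. Let $r=\lceil100\ln(10/\epsilon)\rceil$ and $\eta=\epsilon/(10rK)$.

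Fix $i$ and $h$. Group the scale-$h$ candidates about $x_i$ that contain $z$ by the value of $\lfloor\log_{1+\epsilon}\theta(B)\rfloor$, and keep the smallest ball of each group. This gives a chain $B^1\subseteq\dots\subseteq B^J$ with $J=O(1/\epsilon)$. If some ball of a group has $\nu(B)\le\theta(B)/(1+\epsilon)$, then its representative has $\nu(B^j)\le\theta(B^j)$.

Let $\psi=\psi_{b,U}$ with $b=2^{h+2}\theta_0\le4\Theta\le U$. By Lemma A.1,
$$
\psi\big((1+\epsilon)\theta(B^j)\big)-\psi\big(\theta(B^j)\big)\ge\epsilon/200 .
$$
Apply Lemma A.2 with $s_j=\psi(\nu(B^j))$, $a_j=\psi(\theta(B^j))$ and $\alpha=\epsilon/200$. This gives a polynomial $Q_{i,h}(\nu)$ of degree
$$
O\Big(\frac{\ell^3}\epsilon\sqrt{\frac U{2^h\theta_0}}\Big)=O\big(\ell^3\,2^{-h/2}\sqrt{\Lambda U}\big).
$$
If the chain is empty, set $Q_{i,h}=0$. Now define
$$
P_z=1-\prod_{h<H}\Big(1-\psi_{1,\,2^{h+1}H}\Big(\sum_iQ_{i,h}\Big)\Big)^r .
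$$
Since $z$ is uncrowded, each inner sum lies in $[0,2^{h+1}H]$, so $P_z\in[0,1]$. In case 1, some inner sum is at least $\frac12$, so $P_z\ge1-0.99^r\ge1-\epsilon/10$. In case 2, $P_z\le rK\eta/8\le\epsilon/10$. The degree is
$$
\sum_{h<H}O\big(r\sqrt{2^hH}\cdot\ell^32^{-h/2}\sqrt{\Lambda U}\big)=O\big(\ell^{11/2}\sqrt{\Lambda U}\big).\qquad∎
$$

### A.5 Proof of Lemma 5.2

We have $\mathbb E\zeta=1$ and $\mathbb E\zeta^j=0$ for $j\ge2$. Expand a monomial $\prod_{a\le k}\hat\nu(E_a)$ as a sum over $k$-tuples of sample indices. Averaging over the weights removes every tuple with a repeated index and gives the others weight one. The expected number of tuples of distinct indices is $\mathbb E[M(M-1)\cdots(M-k+1)]=(m')^k$. So the monomial has mean $\prod_aNp(E_a)$. ∎

### A.6 Proof of Theorem 5.3

By Lemma 2.3, it suffices to show that Algorithm 1 succeeds with probability $0.9$ when $|Y|\ge100m'$. Halving $\epsilon$ only changes the constant $C$. For $C$ large, the hypotheses give $\ln G\ge U$, $N\gamma\ge\Theta$ and $m'\le N$. The event $M>|Y|$ has probability at most $0.01$, so we analyze the algorithm with an unlimited supply of points.

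Apply Lemma 3.1 at each $x_i$ to the other $N$ training points, obtaining $\xi_i$ and $\xi_i'$. **These variables do not depend on $q$**, which is what permits the reuse of $S$.

Every candidate has $\theta(B)=Nq(B)/\lambda$, so $q(B_i)\le\bar q:=\lambda\Theta/N$. An uncrowded point lies in at most $K=\Lambda^{O(1)}$ of the $B_i$. Factors written $\Lambda^{O(1)}$ do not depend on $C_1$.

**Step 1: removing an exceptional set.** Let $Z$ be the union of

- the balls with $q(B)<\epsilon/(10n)$;
- the crowded points;
- for each $i$ with $\xi_i>\Theta$, the balls about $x_i$ with $q(B)\le\lambda\xi_i/N$.

The first part has mass at most $\epsilon/10$. By nesting, $\sum_zq(z)K_h(z)\le2^{h+1}\epsilon/10$, so Markov's inequality bounds the second part by $\epsilon/10$. For $C_0$ large, the third has expected mass at most $2\lambda\,\mathbb E[\xi_1\mathbf 1(\xi_1>\Theta)]\le\epsilon/1000$. Using also the hypothesis on $\gamma$, with probability $0.98$ we have
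$$
q(Z)\le0.3\epsilon\qquad\text{and}\qquad\max_i\xi_i\le N\gamma .
$$

On this event, let $z\in\operatorname{supp}q\setminus Z$. Every ball $B\ni z$ about $x_i$ has $\max(\theta(B),\Theta)\ge\xi_i$. Lemma 3.1(a), applied at this threshold, gives:

(i) if $z\in R$, then $z\in R^+$;

(ii) if $z\in R^-\setminus R$, then $z$ lies in a candidate with $u(B)\le\theta(B)/(1+\epsilon)$.

**Step 2: heavy candidates are rare.** Let $\beta=10^{-4}$ and $M_z=\|Np\|_z$, and define
$$
T(V)=\sum_{z:\,M_z>V}q(z)e^{2\beta M_z}.
$$
By Lemma 3.1(b), $u(B_i)\le\sigma_i:=2\Theta+\xi_i'$. For $s\ge4\Theta$ we have $\Pr[\sigma_i>s]\le8e^{-25\beta s}$. Charging each $z$ to an index that attains $M_z$ gives
$$
T(V)\le\bar q\sum_ie^{2\beta\sigma_i}\mathbf 1(\sigma_i>V).
$$
Take expectations and apply Markov's inequality. With probability $0.98$,
$$
T(V)\le\Lambda^{O(1)}e^{-20\beta V}\qquad\text{for }V=U\text{ and }V=\ln G.\tag{3}
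$$

**Step 3: a new point meets few candidates.** Let $\deg(y)=\#\{i:y\in B_i\}$. Form the graph of Definition 4.1 on $x_1,\dots,x_n$ and an independent $y\sim p$, with $k=\Theta+1$. If $y\in B_i$, then $x_i\to y$.

Every out-degree is at most $k$, because the ball reaching the farthest out-neighbor contains all the others. By exchangeability, the in-degree of $y$ has mean at most $k$. It is also at most $\kappa k$, so its second moment is at most $\kappa k^2$. Hence, with probability $0.99$,
$$
\int\deg(y)^2\,dp(y)\le100\kappa(\Theta+1)^2.\tag{4}
$$

From now on, condition on a pair $(S,q)$ satisfying the conclusions of Steps 1–3.

**Step 4: growth of the polynomials.** For $C_1$ large, every $P_z$ has degree at most $D:=\beta U/32$. Bernstein's growth inequality implies that a complex polynomial of degree at most $D$, bounded by $1$ on $[0,1]$, has modulus at most $(4+4|w|)^D$ at any $w\in\mathbb C$.

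Let $\nu$ be a complex measure with $V=\|\nu\|_z>0$. Write $\nu=\nu_1-\nu_2+\mathrm i\nu_3-\mathrm i\nu_4$ with $0\le\nu_a\le|\nu|$. The polynomial $s\mapsto P_z\big(\frac U{4V}\sum_as_a\nu_a\big)$ is bounded by $1$ on $[0,1]^4$. Applying the growth inequality in each of the four variables gives
$$
|P_z(\nu)|\le\big(4+16\|\nu\|_z/U\big)^{4D}.\tag{5}
$$
This also holds when $V=0$. Since $256^D\le e^{\beta U}$, it follows that
$$
|P_z(Np)|\le e^{2\beta M_z}\qquad\text{whenever }M_z>U.\tag{6}
$$

Let $\Pi_z$ be the largest number of the points $y_1,\dots,y_M$ in any $B_i\ni z$. Then $\|\hat\nu\|_z\le2N\Pi_z/m'$. Since $m'\le N$ and $(4N/m')^{4D}=G^\beta$, inequality (5) gives
$$
|P_z(\hat\nu)|\le G^\beta(1+8\Pi_z/U)^{4D}\le G^\beta e^{\beta\Pi_z}.\tag{7}
$$
The variable $\Pi_z$ is a maximum of at most $K$ Poisson variables, each with mean at most $M_z$. Therefore
$$
\mathbb Ee^{2\beta\Pi_z}\le Ke^{4\beta M_z}.\tag{8}
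$$

**Step 5: the bias.** By Lemma 5.2, the output has mean $\sum_zq(z)f(z)$, where $f=1$ on $R$, $f(z)=P_z(Np)$ on $W$, and $f=0$ elsewhere.

If $M_z\le U$, then $f(z)\in[0,1]$. If in addition $z\notin Z$, then (i), (ii) and Proposition 5.1 give
$$
\mathbf 1(z\in R^-)-\epsilon/10\le f(z)\le\mathbf 1(z\in R^+)+\epsilon/10 .
$$
By (6), the points with $M_z>U$ add an error of at most $2T(U)$. By (3), this is at most $\epsilon/10$ for $C_1$ large. So the mean lies in $[cr_q^{-\epsilon}-\epsilon/2,\ cr_q^{\epsilon}+\epsilon/2]$.

**Step 6: the fluctuation.** Write $\operatorname{Re}\sum_{z\in W}q(z)P_z(\hat\nu)=F_1+F_2$, where $F_1$ collects the terms with $M_z>\ln G$. By (3), (7) and (8),
$$
\mathbb E|F_1-\mathbb EF_1|\le2\sqrt K\,G^\beta\,T(\ln G)\le\Lambda^{O(1)}G^{-19\beta}.
$$

For $F_2$ we use the Poincaré inequality for Poisson processes (Last and Penrose, 2017, Chapter 18). If $F$ is a square-integrable function of a Poisson process with intensity $\mu$, and $\partial_wF$ is the change caused by adding a point $w$, then
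$$
\operatorname{Var}F\le\int\mathbb E(\partial_wF)^2\,d\mu(w).
$$

Apply this to the process of pairs $(y_j,\zeta_j)$. Adding a point at $y$ affects the term of $z$ only if some $B_i$ contains both $y$ and $z$. These $z$ have total $q$-mass at most $\bar q\deg(y)$. By (7), (8) and Minkowski's inequality, the change in $F_2$ has $L^2$ norm at most $3\sqrt K\,G^{3\beta}\,\bar q\deg(y)$. Using (4) and $n/\kappa\ge G/2$,
$$
\operatorname{Var}F_2\le9KG^{6\beta}\bar q^{\,2}m'\int\deg^2dp\le\Lambda^{O(1)}G^{6\beta}\frac\kappa n\le\Lambda^{O(1)}G^{-1/2}.
$$

Since $G\ge e^U$, for $C_1$ large each of $F_1,F_2$ is within $\epsilon/4$ of its mean with probability $0.99$. The failure probabilities in the whole proof add to at most $0.08$. ∎

### A.7 Proof of Theorem 6.1

**Proof Outline:**

1. We build gadgets in which copying is decided by the mass of a single hub.
2. We pass to Poisson samples, which makes the hubs independent.
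3. We construct two laws for a hub's mass that share $\Omega(\Lambda)$ moments.
4. We hide both laws in $p$, so that $S$ and $q$ do not reveal which one the generator uses.
5. We treat location by a two-point argument.

Put $t=C_2\epsilon/\lambda$. The absolute constants are chosen in the order $c_0,C_3,\sigma,c_1,g_0,C_2,\epsilon_0$. In particular, we may assume $\epsilon\le1/100$ and $2\lambda t\le1$, so that $t\le1/4$.

**Step 1: the gadgets.** Let $k\le\lceil\kappa_d/2\rceil$. Choose unit vectors $v_1,\dots,v_k$ with pairwise inner products below $\frac12$, and a unit vector $v_0$ with $\langle v_0,v_a\rangle\le0$ for all $a\ge1$. This is possible because some closed hemisphere contains half of an optimal configuration.

For $j=1,\dots,g$, gadget $j$ consists of

- a *hub* $o_j=10jv_0$;
- $k$ *satellites* $o_j+v_a$, each with a *target* $o_j+2v_a$;
- a *guard* $o_j+v_0/2$.

Let $u_1,\dots,u_g$ be i.i.d. in $[0,\Lambda]$ with mean at most $C_3t$, where $C_3\ge1$. Put $\sigma=1/(100(1+C_3))$. We will always have
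$$
\sigma n/(4t)\le gk\le\sigma n/t.\tag{9}
$$
Let $\mu$ give mass $u_j/n$ to hub $j$ and mass $t/n$ to each satellite. Give the guards equal deterministic masses, chosen so that the total mass $\|\mu\|$ has mean one. Each guard then has mass at least $1/(2g)$. Set $p=\mu/\|\mu\|$.

Call a gadget *light* if $u_j\le(1-10\epsilon)t$, and *heavy* if $u_j\ge(1+10\epsilon)t$. Every gadget will be one or the other.

The generator *activates* some satellites that occur in $S$, and gives mass $2\lambda t/n$ to each of their targets. It puts its remaining mass on one remote point, far enough away that any ball reaching it contains all of $\operatorname{supp}p$.

**Lemma A.3.** Suppose $|\|\mu\|-1|\le\epsilon$. Then the active targets of light gadgets lie in $R^-$, and no other atom of $q$ lies in $R^+$.

*Proof.* A satellite is at distance $1$ from its hub and its own target. It is at distance more than $1$ from other satellites, more than $\sqrt3$ from other targets, and between $\sqrt5/2$ and $3/2$ from its guard. So the unit ball about an active satellite has
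$$
\tau(B)=\frac{2t}n,\qquad p(B)=\frac{t+u_j}{n\|\mu\|}.
$$
This gives $p(B)\le\tau(B)/(1+\epsilon)$ in a light gadget and $p(B)>(1+\epsilon)\tau(B)$ in a heavy one.

Now let $B$ be any ball that contains an atom of $q$.

If $B$ contains the remote point, then $p(B)=1>(1+\epsilon)/\lambda$.

Suppose instead that $B$ contains the guard of its center's gadget, and $f\ge1$ guards in all. Distances between points of gadgets $j$ and $j'$ are within $4$ of $10|j-j'|$. So $B$ fully contains all but at most two of the gadgets it meets, and it meets at most $3f$ gadgets. By (9), $\tau(B)\le6f\sigma/g$. On the other hand, $p(B)\ge f/(2g(1+\epsilon))>(1+\epsilon)\tau(B)$.

In the remaining case, $B$ misses its own guard. It must then be centered at an active satellite and have radius in $[1,3/2)$. It has the same $q$-mass as the unit ball, and at least the same $p$-mass. ∎

**Step 2: Poisson samples.** Extend $S$ and $Y$ to independent infinite i.i.d. sequences from $p$. Given $\mu$, draw independently
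$$
n_-\sim\mathrm{Poisson}(n\|\mu\|/2),\quad n_+-n_-\sim\mathrm{Poisson}(3n\|\mu\|/2),\quad m_+\sim\mathrm{Poisson}(40m\|\mu\|).
$$
Let $S^-$, $S^+$ and $Y^+$ be the prefixes of lengths $n_-$, $n_+$ and $m_+$. Since $\operatorname{Var}\|\mu\|=O(\Lambda/n)$, for large $n$ the event
$$
|\|\mu\|-1|\le\epsilon,\qquad n_-\le n\le n_+,\qquad m\le m_+\tag{10}
$$
has probability at least $0.96$.

Given $\mu$, the counts at all support points in the three blocks $S^-$, $S^+\setminus S^-$ and $Y^+$ are independent Poisson variables. Given the counts, each block is in uniformly random order. Only the counts at hubs depend on the $u_j$.

Our generators activate only satellites that occur in $S^-$, and they may consult $S^+$. This is legitimate: $A$ may depend on $p$, so it can draw $n_\pm$ and the extra points itself. If $n_->n$, it outputs the point mass at the remote point. We reveal all three blocks to the detector. On (10), they contain its actual samples.

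**Step 3: matching moments.** Let
$$
x_0=\lfloor1/(100\epsilon)\rfloor+\tfrac18,\qquad D=\lfloor x_0^2/(16t)\rfloor .
$$
For small $\epsilon_0$ we have $\max(2,c\Lambda)\le D\le\Lambda$. On the nodes $X=\{-D,\dots,D\}\cup\{\pm\frac12,\pm\frac32\}$, define
$$
w(x)=\frac{(D!)^2}{\prod_{x'\in X\setminus\{x\}}(x-x')}.
$$
These are divided-difference weights, so $\sum_xw(x)f(x)=0$ for every polynomial $f$ of degree at most $2D$. At integer nodes,
$$
|w(x)|=\frac{\binom{2D}{D+x}\big/\binom{2D}D}{|(x^2-\frac14)(x^2-\frac94)|},
$$
and the numerator is at most $e^{-x^2/(2D)}$. At the four other nodes $|w(x)|\le C$, because $|x|\prod_{j\le D}|1-x^2/j^2|\ge|\sin\pi x|/\pi=1/\pi$. Also $|w(0)|=16/9$.

The positive and negative parts of $w$ have equal mass. Normalize them to probability distributions $\nu_0,\nu_1$. These share their first $2D$ moments, and
$$
\nu_b(x)\le C(1+|x|)^{-4}e^{-x^2/(2D)},\qquad|\nu_1(0)-\nu_0(0)|\ge2c_0\tag{11}
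$$
for an absolute $c_0>0$.

The numbers $|x+x_0|$, for $x\in X$, are distinct elements of $\frac18+\frac14\mathbb Z$. So the two sets $\{x:|x+x_0|<y\}$, for $y=x_0\pm\frac18$, differ only in the node $0$. For one of these two values of $y$, the set's probabilities under $\nu_0$ and $\nu_1$ differ by at least $c_0$. Fix that $y$ and put
$$
u(x)=t\,(x+x_0)^2/y^2 .
$$
Every $|x+x_0|$ is at distance at least $\frac18$ from $y$, and $y\le1/(80\epsilon)$. So every value $u(x)$ is light or heavy, and
$$
|\nu_1(\text{light})-\nu_0(\text{light})|\ge c_0 .
$$
The first $D$ moments of $u$ agree under $\nu_0$ and $\nu_1$. Since $y^2\ge x_0^2/2$, we also have
$$
u(x)\le4t+4tx^2/x_0^2\le1+x^2/(4D)\le D.\tag{12}
$$

**Step 4: the bound for estimation.** Give each hub an independent label $b\in\{0,1\}$ and node $x\in X$, with
$$
\Pr[b,x]=\frac{\nu_b(x)e^{2u(x)}}{2\Xi},
$$
where $\Xi$ normalizes the probabilities. Set $u_j=u(x)$. By (11) and (12), $1\le\Xi\le C$ and $\mathbb Eu_j\le C_3t$, with constants that do not depend on $C_2$.

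Call a hub *empty* if it does not occur in $S^+$. Given $x$, this has probability $e^{-2u(x)}$, so
$$
\Pr[\text{empty},b,x]=\nu_b(x)/(2\Xi).\tag{13}
$$

There are two worlds, $\omega\in\{0,1\}$. In world $\omega$, the generator *selects* the empty hubs with label $\omega$, and activates those of their satellites that occur in $S^-$.

Put $Q=\lfloor\sigma n/t\rfloor$, $k=\min(\lceil\kappa_d/2\rceil,\lfloor Q/g_0\rfloor)$ and $g=\lfloor Q/k\rfloor$. For large $n$, (9) holds and $g_0\le g\le C\Lambda G$, where $G=2+n/\kappa_d$.

*The two worlds have different rates.* The number of satellites of a given gadget that occur in $S^-$ is $\mathrm{Binomial}(k,1-e^{-t/2})$, independently of the hubs and of the other gadgets. The sum over all gadgets has mean $\bar M\in[\sigma n/16,n]$.

By (13), the number of active targets in light gadgets has mean $\bar M\nu_\omega(\text{light})/(2\Xi)$. Its variance is at most $\bar M+\bar M^2/g\le n+n^2/g_0$. The means in the two worlds differ by at least $c_1n$, for an absolute $c_1>0$. For large $g_0$ and $n$, the count is within $c_1n/4$ of its mean with probability $0.99$.

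By Lemma A.3, both approximate rates equal $2\lambda t/n$ times this count. So, with probability $0.95$ in each world, they lie in one of two fixed intervals at distance at least $C_2c_1\epsilon>2\epsilon$. A successful estimator therefore identifies the world with probability at least $2/3-0.05>0.6$.

*The two worlds look alike.* Reveal the three blocks and the set of selected hubs, which together determine $q$. The data at different hubs are independent, and all other counts have the same law in both worlds. The data at a nonempty hub also have the same law in both worlds.

By (13), the events "empty and selected" and "empty and unselected" each have probability $1/(2\Xi)$ in both worlds. Given these events, the node has law $\nu_\omega$ and $\nu_{1-\omega}$ respectively. Hence the total variation distance between the worlds is at most $g\Delta$, where $\Delta$ is the distance between the mixtures of $\mathrm{Poisson}(40m\,u(x)/n)$ under $\nu_0$ and $\nu_1$.

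These Poisson means lie in $[0,V]$ with $V=40mD/n$, and they share $D$ moments. Expand $e^{-v}v^a/a!$ in powers of $v$ and sum the absolute differences over $a$. If $m\le n/440$, this gives
$$
\Delta\le\sum_{j>D}\frac{(2V)^j}{j!}\le\sum_{j>D}\Big(\frac{220m}n\Big)^j\le\Big(\frac{220m}n\Big)^D .
$$
Thus if $m\le\frac n{440}(100g)^{-1/D}$, then $g\Delta\le0.01$, and no test is correct with probability $0.6$ in both worlds. Since $D\ge c\Lambda$ and $g\le C\Lambda G$,
$$
m_{\rm est}\ge\frac n{440}(100g)^{-1/D}\ge c\,n\,G^{-C/\Lambda}.
$$

**Step 5: the bound for location.** Now take $k=1$ and $g=Q$, and let $u_j=(1\pm10\epsilon)t$ with equal probabilities. The generator activates every satellite that occurs in $S^-$. For large $n$, at least $\sigma n/32$ targets are active with probability $0.99$.

All information about $u_j$ is contained in the total count at hub $j$, which is Poisson with mean $(2+40m/n)u_j$. The squared Hellinger distance between its two possible laws is $O((1+m/n)t\epsilon^2)$, and $t\epsilon^2=C_2/\Lambda$. If $m\le c\Lambda n$, with $c$ and $\epsilon_0$ small, their total variation distance is at most $0.02$.

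Condition on the satellite counts. Any rule then misclassifies each active target, as light or heavy, with probability at least $0.49$. So it misclassifies more than a tenth of them with probability at least $0.39/0.9>0.43$.

View a detector's output $R$ as the rule that declares a target light when it lies in $R$. By Lemma A.3, with probability at least $0.43-0.05>1/3$, the loss is at least
$$
\frac1{10}\cdot\frac{\sigma n}{32}\cdot\frac{2\lambda t}n=\frac{C_2\sigma\epsilon}{160}.
$$
This exceeds $\epsilon$ for $C_2$ large. Hence $m_{\rm loc}\ge c\Lambda n$. ∎
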